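\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\Ot}{\widetilde O_p}

\title{\textbf{Quadratic inference functions beyond the root-$K$ rate\\
in the marginal promotion time cure model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the marginal promotion time cure model with $K$ clusters, Xiao, Peng,
Bandyopadhyay and Niu proposed a quadratic inference function (QIF) estimator
that converges at rate $\sqrt K$ and is stated to be optimal in a class of
estimating equations. We show that this optimum can be beaten in rate. We add
to the QIF an estimating function that compares members of a cluster with
nearly equal cure probabilities. For clusters of any size and with any
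dependence, the new estimator is asymptotically normal, has a consistent
variance estimator, and is at least as efficient as every member of that class
when estimation of the baseline is taken into account. Suppose also that the
cluster size $n$ grows, and that the member-level covariates are conditionally
i.i.d.\ and act on the outcomes only through the linear predictor. Under
regularity conditions, the ratios of their coefficients are then estimated at
rate $\sqrt{Kn}$, however strong the dependence, and the estimator attains the
exact local minimax risk. The earlier class can remain at rate $\sqrt K$ for
every choice of basis matrices. No estimator improves uniformly on $\sqrt K$
in the remaining directions.
\end{abstract}

\section{Introduction}

Failure times in biomedical studies often come in groups, such as the teeth of
one patient or the patients of one hospital. Members of a group share
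unmeasured risk factors, and some of them never fail. A marginal cure model
describes the effect of covariates on one member and leaves the joint law of
the group unspecified. The promotion time cure (PTC) model is the version with
proportional hazards. Its nonparametric likelihood theory for independent
subjects was developed by Zeng et al.\ (2006) and Portier et al.\ (2017).

Much work has gone into using the dependence to gain precision. Generalized
estimating equations (GEE; Liang and Zeger, 1986) do so through a working
correlation matrix. Quadratic inference functions (QIF; Qu et al., 2000) do so
through a list of basis matrices and the generalized method of moments (Hansen,
1982). For the marginal Cox model, Spiekerman and Lin (1998) analysed the
working independence estimator, Cai and Prentice (1995) introduced weights,
Gray and Li (2002) optimized piecewise constant weights, and Xue et al.\ (2010)
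introduced a QIF. Xiao et al.\ (2025) brought GEE and QIF to the marginal PTC
model. Their main result, Theorem~2, states that the QIF estimator is
consistent and asymptotically normal, dominates GEE, and is optimal among
linear combinations of its extended score. These survival methods aim at the
constant in a $\sqrt K$ limit law, where $K$ is the number of clusters.

When clusters are large, the rate itself is in question. Xie and Yang (2003)
gave general conditions for GEE asymptotics with growing clusters. In the
linear nested error model, within-cluster and between-cluster parameters have
different rates (Lyu and Welsh, 2022). The closest precedent for our rate is
the work of Chen et al.\ (2015) on single-index mean models for dense
longitudinal data. There the index can converge at a rate set by the total
sample size, under assumptions on the covariance of the estimating function.
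Both of these models have additive errors. In a marginal PTC model, a cluster
effect can distort the whole survival curve in an unknown way, and the baseline
and cure probabilities can in general be learned only at rate $\sqrt K$. We
know of no earlier result giving a faster rate, or its minimax constant, in a
marginal hazards model with strong unspecified dependence.

In this paper we construct one estimator with two properties. First, it has
the consistency, normality, dominance and optimality asserted in Theorem~2 of
Xiao et al.\ (2025), for clusters of any size $n$. We do not use their
assumption that estimating the baseline has no first-order effect. Second,
under additional conditions that involve no parametric model for the
dependence, it estimates ratios of member-level coefficients at rate
$\sqrt{Kn}$ and is exactly minimax. Relative to it, every estimator in the
earlier class can have efficiency $O(1/n)$.

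Several tools are borrowed. Centering a covariate given an index comes from
single-index regression (Ichimura, 1993), and removing an unknown function by
sorting and differencing comes from Yatchew (1997). We also use stochastic
approximation (Robbins and Monro, 1951), cross-fitting (Schick, 1986), and the
usual correction of moment conditions for a first-stage estimate (Newey and
McFadden, 1994). For moment estimation with several rates, see Antoine and
Renault (2012).

Section~2 presents the model, the estimator and its asymptotic properties.
Section~3 compares it with the earlier class and with all estimators.
Section~4 concludes, and the appendices contain the proofs.

\section{Marginal PTC model and estimation methods}

\subsection{Marginal PTC model}

We observe $K$ i.i.d.\ clusters, whose common law may change with $K$.
Cluster $i$ has $n_i$ members. Member $j$ has failure time
$\tilde T_{ij}\in[0,\tau]\cup\{\infty\}$ and censoring time $C_{ij}$, and we see
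$T_{ij}=\min(\tilde T_{ij},C_{ij})$ and $\delta_{ij}=1\{\tilde T_{ij}\le C_{ij}\}$.
The covariate vector and its coefficients are
\[
X_{ij}=(1,V_{ij},Z_{ij}^T,U_i^T)^T\in\mathbb R^d,\qquad
\beta=(\beta_0,\beta_V,\beta_Z^T,\beta_U^T)^T .
\]
Here $V_{ij}$ is scalar, $Z_{ij}\in\mathbb R^q$, and $U_i$ holds the
cluster-level covariates, if any. Until Theorem~\ref{t2} this split is only a
labelling. Let $X_i$ denote $n_i$ together with all covariates of the cluster.
The model is
\begin{equation}\label{model}
P(\tilde T_{ij}>t\mid X_i)=\exp\{-\mu_{ij}F^*(t)\},\qquad
\mu_{ij}=\exp(\beta^{*T}X_{ij}),
\end{equation}
so the cure probability is $\exp(-\mu_{ij})$. As usual for non-diagonal working
matrices, we condition on the covariates of the whole cluster (Pepe and
Anderson, 1994).

Let $n=n_K\ge1$ be a known nominal cluster size and put $N=Kn$. The letters
$c,C$ denote positive constants that do not depend on $K$, and
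$y^{\otimes2}=yy^T$. We assume the following throughout.
\begin{enumerate}[{C}1.]
\item $n_i\le Cn$, $|X_{ij}|\le C$ and $|\beta^*|\le C$. The distribution
function $F^*$ is continuous, with $F^*(0)=0$ and $F^*(\tau)=1$.
\item Given $X_i$, each $\tilde T_{ij}$ follows \eqref{model} and is
independent of $C_{ij}$. Also $P(C_{ij}\ge\tau\mid X_i)\ge c$.
\item $n^{-1}\E\sum_jX_{ij}^{\otimes2}\succeq cI$.
\end{enumerate}
Put $N_{ij}(t)=\delta_{ij}1\{T_{ij}\le t\}$, $Y_{ij}(t)=1\{T_{ij}\ge t\}$ and
$M_{ij}(t)=N_{ij}(t)-\int_0^t\mu_{ij}Y_{ij}\,dF^*$. Given $X_i$, each
$M_{ij}(\cdot)$ is a martingale in its own filtration. Hence the residual
$M_{ij}=M_{ij}(\tau)=\delta_{ij}-\mu_{ij}F^*(T_{ij})$ satisfies
\begin{equation}\label{mart}
\E(M_{ij}\mid X_i)=0,\qquad \E(M_{ij}^2\mid X_i)=\E(\delta_{ij}\mid X_i).
\end{equation}

\subsection{The GEE and QIF methods}

Let $\PP$ denote the average over the clusters in use. Fix basis matrices
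$\mathbf M_1,\dots,\mathbf M_m$, which may depend on $n_i$. Scale them to have
bounded absolute column sums; for example, divide the off-diagonal exchangeable
matrix by $n$. The extended score of Xiao et al.\ (2025) is then
\[
G(\beta,F)=\PP\,n^{-1}\sum_ja_{ij}(\beta)\{\delta_{ij}-e^{\beta^TX_{ij}}F(T_{ij})\},
\]
where $a_{ij}(\beta)$ stacks the vectors
$\sum_lX_{il}e^{\beta^T(X_{il}-X_{ij})/2}(\mathbf M_k)_{lj}$ for $k\le m$.
Write $\hat N=\PP n^{-1}\sum_jN_{ij}$ and
$\hat R(t;\beta)=\PP n^{-1}\sum_je^{\beta^TX_{ij}}Y_{ij}(t)$. Their baseline
estimator is
\[
\hat F_\beta(t)=\int_0^t\frac{d\hat N(u)}{\hat R(u;\beta)-\lambda_\beta},
\]
with $\lambda_\beta$ chosen to make it a distribution function.

Let $\mathcal E$ be the class of consistent roots $\hat\beta_E$ of
$\hat{\mathbf E}\,G(\beta,\hat F_\beta)=0$, computed from all $K$ clusters.
Here $\hat{\mathbf E}=\mathbf E+o_p(1)$ for a bounded nonrandom $d\times md$
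matrix $\mathbf E$, and the Jacobian of the equation at $\beta^*$ has an inverse
that is $O_p(1)$. This is the class in their Theorem~2(d). It contains their
GEE and QIF estimators whenever the estimated coefficient matrices stabilize.

Their conditions A5 and B2 require the derivative of the estimating function
in $F$ to vanish asymptotically. This fails even for working independence: the
mean of the intercept equation has derivative
$n^{-1}\E\sum_j\mu_{ij}F^*(T_{ij})\{1-F^*(T_{ij})\}>0$ in the direction
$(F^*)^2-F^*$. We therefore compare with the actual asymptotic covariances in
$\mathcal E$, which include the contribution of $\hat F_\beta$.

Our starting point is the working independence maximum likelihood (NPM)
estimator $(\tilde\beta,\tilde F)$. Its slopes are the Cox estimates, and with
the Breslow estimator $\tilde\Lambda$ we have
$\tilde\beta_0=\log\tilde\Lambda(\tau)$ and
$\tilde F=\tilde\Lambda/\tilde\Lambda(\tau)$. Let $x_{ij}$ be $X_{ij}$ without
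its first entry. For weights $w_{ij}$ that are functions of $X_i$, define
\begin{gather*}
R_w(t)=\E\,n^{-1}\sum_jw_{ij}\mu_{ij}Y_{ij}(t),\qquad e_w=R_w/R_1,\qquad
s_i(w)=n^{-1}\sum_j\int_0^\tau(w_{ij}-e_w)\,dM_{ij},\\
D(w)=\E\,n^{-1}\sum_j\int_0^\tau(w_{ij}-e_w)x_{ij}^T\mu_{ij}Y_{ij}\,dF^* .
\end{gather*}
With $a=a(\beta^*)$, put
\begin{equation}\label{if1}
\begin{gathered}
\zeta_i=D(x)^{-1}s_i(x),\qquad
\chi_i(t)=\int_0^t\Big\{\frac{\sum_jdM_{ij}}{nR_1}-e_x^T\zeta_i\,dF^*\Big\},\\
\tilde\varphi_i=(\chi_i(\tau),\zeta_i^T)^T,\qquad
\psi_i(t)=\chi_i(t)-F^*(t)\chi_i(\tau),\qquad g_i=s_i(a)-D(a)\zeta_i .
\end{gathered}
\end{equation}
Lemma~\ref{l1} shows that $\tilde\varphi_i$, $\psi_i$ and $g_i$ are the
influence functions of $\tilde\beta$, $\tilde F$ and $G(\tilde\beta,\tilde F)$.

\subsection{The blocked estimating function}

Let $b=\max(2,\lfloor n^{1/3}\rfloor)$. Given a vector $\bar\beta$, sort the
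members of a cluster by $\bar\beta^TX_{ij}$, breaking ties by their labels, and
cut the list into consecutive blocks of $b$ members. Let $h_{ij}(\bar\beta)$ be
$Z_{ij}$ minus the mean of $Z$ over its block. For the fewer than $b$ members
left over, set $h_{ij}(\bar\beta)=0$. Define
\[
H_i(\beta,F;\bar\beta)=n^{-1}\sum_jh_{ij}(\bar\beta)
\{\delta_{ij}-e^{\beta^TX_{ij}}F(T_{ij})\}.
\]
By \eqref{mart}, this has mean zero at $(\beta^*,F^*)$ for every $\bar\beta$
and every dependence structure. If the sorting is accurate, the members of a
block have almost the same linear predictor. Block centering then removes any
cluster effect that acts through this predictor, as well as the error in the
baseline.

\subsection{The complete estimation procedure}

Let $\kappa=1/\log K$. Set aside three pilot groups of $\lfloor\kappa K\rfloor$
clusters each. The other clusters, less one if their number is odd, form the
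main sample, which is split into two equal folds. Below, $\PP$ averages over
the main sample, $\PP_\nu$ averages over fold $\nu$, and $\nu'$ is the other
fold. Let $\Pi$ be the $d\times q$ matrix that embeds $\mathbb R^q$ as the
$\beta_Z$ coordinates.

\begin{enumerate}[{Step }1.]
\item Compute the NPM estimate $(\beta^{(0)},F^{(0)})$ from the first pilot
group. Go through the second group one cluster at a time. At its $k$th cluster,
let $\beta_Z^{(k)}$ be the projection of
\[
\beta_Z^{(k-1)}+\kappa H_k(\beta^{(k-1)},F^{(0)};\beta^{(k-1)})
\]
onto the ball of radius $\kappa$ about $\beta_Z^{(0)}$, and leave the other
coordinates unchanged. Call the last iterate $\bar\beta$. From now on
$h_{ij}=h_{ij}(\bar\beta)$, $H_i(\beta,F)=H_i(\beta,F;\bar\beta)$ and
$H_i=H_i(\beta^*,F^*)$.

\item Compute the NPM estimates $(\tilde\beta,\tilde F)$ from the main sample
and $(\tilde\beta_\nu,\tilde F_\nu)$ from each fold. Let $\check\beta_\nu$ be
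the root of $\PP_\nu H_i(\beta,\tilde F_{\nu'})=0$ of the form
$\tilde\beta_{\nu'}+\Pi e$ with smallest $|e|$, and put
$\check\beta=(\check\beta_1+\check\beta_2)/2$. Its influence function is
\begin{equation}\label{if2}
\varphi_i=\tilde\varphi_i+\Pi J^{-1}
\Big\{H_i-\dot H\tilde\varphi_i-\int R_h\,d\psi_i\Big\},
\end{equation}
where $\dot H=\E n^{-1}\sum_jh_{ij}X_{ij}^T\mu_{ij}F^*(T_{ij})$ and
$J=\dot H\Pi$.

There is one safeguard. Let $J_0$ be the average of
$n^{-1}\sum_jh_{ij}Z_{ij}^T\delta_{ij}$ over the third pilot group. If $q=0$,
or if the smallest singular value of $J_0$ is below $\kappa$, set
$\check\beta=\tilde\beta$ and $\varphi_i=\tilde\varphi_i$ instead.

\item Put $r_i=((\varphi_i-\tilde\varphi_i)^T,g_i^T)^T$. For $i$ in fold $\nu$,
form plug-in estimates $\hat\varphi_i$ and $\hat r_i$ as follows. In
\eqref{if1}, use averages over fold $\nu$ and the parameters
$(\tilde\beta_\nu,\tilde F_\nu)$. Replace $H_i$ by
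$H_i(\check\beta_\nu,\tilde F_{\nu'})$. In $\dot H$, $J$ and $R_h$, use averages
over fold $\nu'$ and the parameters $(\check\beta_{\nu'},\tilde F_\nu)$.

\item With $\mathcal G=((\check\beta-\tilde\beta)^T,G(\tilde\beta,\tilde F)^T)^T$,
set
\begin{equation}\label{est}
\hat B=(\PP\hat\varphi_i\hat r_i^T)(\PP\hat r_i^{\otimes2}+\kappa I)^{-1},\qquad
\hat\beta=\check\beta-\hat B\mathcal G,\qquad
\hat\Sigma=\PP(\hat\varphi_i-\hat B\hat r_i)^{\otimes2}.
\end{equation}
\end{enumerate}
Quantities that fail to exist are defined arbitrarily. The estimate
$\hat\beta$ is the minimizer of a ridge-regularized QIF with extended score
$(\check\beta-\beta,\mathcal G)$.

\subsection{Asymptotic properties}

Expectations involving $h_{ij}$ are conditional on the pilot groups. Define
\[
B=(\E\varphi_ir_i^T)(\E r_i^{\otimes2}+\kappa I)^{-1},\qquad
\Sigma=\E(\varphi_i-Br_i)^{\otimes2}.
\]
We write $A_K\approx\mathcal N(0,\Sigma_K)$ if the bounded Lipschitz distance
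between the two laws tends to zero in probability. For the new estimator, the
law of $A_K$ is taken conditionally on the pilot groups.

\begin{theorem}\label{t1}
Under C1--C3, for any sequence of cluster sizes $n$ and as $K\to\infty$:
\begin{enumerate}[(a)]
\item $\hat\beta-\beta^*=O_p(K^{-1/2})$.
\item $\sqrt K(\hat\beta-\beta^*)\approx\mathcal N(0,\Sigma)$ and
$\hat\Sigma-\Sigma=o_p(1)$.
\item Every $\hat\beta_E\in\mathcal E$ satisfies
$\sqrt K(\hat\beta_E-\beta^*)\approx\mathcal N(0,\Sigma_E)$, where
$\Sigma_E=\E(\tilde\varphi_i-B_Eg_i)^{\otimes2}$ for a bounded nonrandom
matrix $B_E$. Moreover, $\Sigma\preceq\Sigma_E+o_p(1)I$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~A.

We turn to the faster rate. Let $q\ge1$, and define the coefficient ratio
$\theta=\beta_Z/\beta_V$ and the index $v_{ij}(\theta)=V_{ij}+\theta^TZ_{ij}$.
The vector $\theta$ gives the effect of each component of $Z$ in units of $V$,
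both on the hazard and on the cure probability. We use three more conditions.
\begin{enumerate}[{D}1.]
\item There are latent variables $\xi_i$ and $\omega_i$, where $\omega_i$
determines $\xi_i$ and all the $C_{ij}$, and $\xi_i$ determines $n_i$ and $U_i$.
Given $\omega_i$, the pairs $(V_{ij},Z_{ij})$ are i.i.d.\ with a law that depends
only on $\xi_i$. The failure times are
$\tilde T_{ij}=t_j(\beta^{*T}X_{ij},\omega_i)$, with $t_j$ nonincreasing in its
first argument. For each $\eta\in\mathbb R$ and given $\xi_i$, the time
$t_j(\eta,\omega_i)$ is independent of $C_{ij}$ and has survival function
$\exp\{-e^\eta F^*(t)\}$.
\item $|\beta_V^*|\ge c$. Let $\bar z_\xi(v;\theta)$ and $\Gamma_\xi(v;\theta)$
be the mean and covariance of $Z$ given $\xi$ and $v(\theta)=v$. For
$\theta,\theta'$ within distance $c$ of $\theta^*$, both functions have total
variation at most $C$ in $v$, and
\[
\E\{|\bar z_\xi(v(\theta);\theta)-\bar z_\xi(v(\theta');\theta')|\mid\xi\}
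\le C|\theta-\theta'|.
\]
\item $n\to\infty$ and $\log n=o(K/\log^2K)$. With
$\varepsilon^*_{ij}=Z_{ij}-\bar z_{\xi_i}(v_{ij}(\theta^*);\theta^*)$,
\[
\I=n^{-1}\E\sum_j\delta_{ij}\varepsilon_{ij}^{*\otimes2}\succeq cI .
\]
\end{enumerate}
Condition D1 allows every copula that does not depend on $(V,Z)$. To see this,
take $t_j(\eta,\omega_i)=\inf\{t:e^\eta F^*(t)\ge A_{ij}\}$, where the $A_{ij}$
are unit exponential variables with an arbitrary joint law given $\xi_i$.
Exchangeable, autoregressive, spatial and perfect dependence are all included.
The covariate law, the censoring law and the copula may all vary with $\xi_i$,
which is not observed.

Let $L=(0,-\theta^*,I_q,0)$, so that $L\beta=\beta_Z-\theta^*\beta_V$. Put
$\hat\theta=\hat\beta_Z/\hat\beta_V$, and let $\hat L$ be $L$ with $\hat\theta$
in place of $\theta^*$.

\begin{theorem}\label{t2}
Under C1--C3 and D1--D3, the same estimator satisfies the following, with
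$\Sigma_\theta=nL\Sigma L^T/\beta_V^{*2}$.
\begin{enumerate}[(a)]
\item $\sqrt N(\hat\theta-\theta^*)\approx\mathcal N(0,\Sigma_\theta)$, and this
holds jointly with the normal approximation in Theorem~\ref{t1}(b).
\item $\Sigma_\theta\preceq(\beta_V^{*2}\I)^{-1}+o_p(1)I$. This bound does not
involve the within-cluster dependence.
\item $n\hat L\hat\Sigma\hat L^T/\hat\beta_V^2-\Sigma_\theta=o_p(1)$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~B. Part (c) concerns the ordinary delta-method
variance, so the same standard errors serve whether or not D1--D3 hold. Wald
intervals are valid when the relevant variance in $\Sigma$ or $\Sigma_\theta$
is bounded away from zero.

\section{Efficiency comparisons}

\subsection{Comparison with GEE and QIF}

The gain in Theorem~\ref{t2} cannot be obtained by a better choice of the
basis matrices in Section~2.2.

\begin{theorem}\label{t3}
Assume C1--C3 with $\beta^*$ and $F^*$ fixed, $\beta_V^*\ne0$, $n_i=n$ and no
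$U_i$. Let the pairs $(V_{ij},Z_{ij})$ be i.i.d.\ with a fixed law, and let the
failure times have an exchangeable Gaussian copula with fixed correlation
$\rho\in(0,1]$. Let the censoring times be independent of the covariates and
failure times, with a fixed marginal law under which $F^*(C_{ij})\ge c$.
Suppose that $1$, $v=v(\theta^*)$, $e^{-\beta_V^*v/2}$ and the coordinates of
$\E(Z\mid v)$ are linearly independent in $L^2$. Then
\[
L\Sigma_EL^T\succeq c_0I\qquad\text{for every }\hat\beta_E\in\mathcal E,
\]
where $c_0>0$ does not depend on $n$, $m$, the basis matrices or $\mathbf E$.
\end{theorem}
The proof is in Appendix~C.

For example, let $V$ be uniform on $(0,1)$, let $Z$ be an independent
Bernoulli$(1/2)$ variable, and let $0<\theta^*<1$. Then $\bar z(v;\theta)$
equals $0$, $1/2$ and $1$ on $v<\theta$, $\theta\le v\le1$ and $v>1$,
respectively. Condition D2 follows directly, and
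$\I=\frac14P(\delta=1,\ \theta^*\le v\le1)>0$. A nonconstant step function is
not analytic, so the linear independence in Theorem~\ref{t3} also holds. With
the copula and censoring of Theorem~\ref{t3}, and $n$ as in D3, both theorems
apply. Every member of $\mathcal E$ then estimates $\theta$ with asymptotic
variance at least $c/K$, while that of $\hat\theta$ is at most $C/(Kn)$.

\subsection{Comparison with all estimators}

Take $n_i=n$ as in D3. Fix $\beta^\circ$, $F^*$, the law of $(\xi,V,Z)$, and
the law of a single censoring time given $\xi$. Suppose that they satisfy
C1--C3, D2 and D3, and let $\I^\circ$ and $L^\circ$ be the values of $\I$ and
$L$ at $\beta^\circ$. Let $\mathcal P_K$ be the set of all cluster laws that
have these ingredients, satisfy D1, and have
$|\beta^*-\beta^\circ|\le K^{-1/2}$. Infima below are over all estimators.

\begin{theorem}\label{t4}
\begin{enumerate}[(a)]
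\item Let $\ell\ge0$ be a bounded, continuous and symmetric loss with convex
sublevel sets, and let
$\mathcal Z\sim\mathcal N(0,(\beta_V^{\circ2}\I^\circ)^{-1})$. Then
\[
\lim_K\inf_T\sup_{\mathcal P_K}\E\,\ell\{\sqrt N(T-\theta^*)\}
=\lim_K\sup_{\mathcal P_K}\E\,\ell\{\sqrt N(\hat\theta-\theta^*)\}
=\E\,\ell(\mathcal Z).
\]
\item If $\lambda^T$ is not in the row space of $L^\circ$, then for some $c>0$,
\[
\liminf_K\inf_T\sup_{\mathcal P_K}
P(|T-\lambda^T\beta^*|\ge cK^{-1/2})\ge c .
\]
If D1 is replaced by C2 in the definition of $\mathcal P_K$, this holds for
every $\lambda\ne0$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~D. Thus exactly $q$ directions can be estimated
uniformly faster than $\sqrt K$, and in those directions both the rate and the
constant of Theorem~\ref{t2} are optimal.

\section{Conclusions and discussions}

Optimality within a list of working correlation structures can leave a factor
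of order $n$ in variance unused. One blocked estimating function recovers this
factor for the coefficient ratios. It costs nothing to first order when the
conditions for the gain fail.

The faster rate does need those conditions. Theorem~\ref{t4}(b) shows that the
marginal model alone cannot deliver it uniformly, and that the intercept and
the scale of the slopes stay at rate $\sqrt K$. We have not determined the
minimax constants in these slow directions. Condition D1 excludes censoring
that depends on $(V,Z)$ given $\xi$. Condition D3 fails if the index determines
$Z$, as happens at $\theta^*=1$ in the example of Section~3.1. Theorem~\ref{t1}
covers both cases. All our results are asymptotic, and we have not studied the
finite-sample choice of $b$ and $\kappa$.

\section*{Appendix A. Proof of Theorem 1}

Write $\Ot(y)$ for $O_p(y\log^kK)$ with some fixed $k$. The first lemma is a
version, uniform in $n$, of standard marginal Cox expansions such as those of
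Spiekerman and Lin (1998). It also applies to each fold and to the full sample,
and to a pilot group with $\kappa K$ in place of $K$.

\begin{lemma}\label{l1}
Under C1--C3, the quantities in \eqref{if1} are bounded and have mean zero, and
$\psi_i$ has bounded variation. We have
$\|\tilde F-F^*\|_\infty=O_p(K^{-1/2})$. For nonrandom uniformly bounded $f$,
the three differences
\[
\tilde\beta-\beta^*-\PP\tilde\varphi_i,\qquad
\int f\,d(\tilde F-F^*)-\PP\int f\,d\psi_i,\qquad
G(\tilde\beta,\tilde F)-\PP g_i
\]
are $O_p(K^{-1})$. The plug-in estimates of $\tilde\varphi_i$, $g_i$ and
$\psi_i(t)$ have error $O_p(K^{-1/2})$ uniformly in $i$ and $t$. The total
variation of $\hat\psi_i$ is $O_p(1)$ uniformly in $i$.
\end{lemma}

\begin{proof}
By C2 and C3, $R_1\ge c$ on $[0,\tau]$ and $D(x)\succeq cI$. Also
$d\E\hat N=R_1dF^*$. This gives the first sentence.

For bounded weights, $n^{-1}\sum_jw_{ij}\mu_{ij}Y_{ij}(t)$ and
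$n^{-1}\sum_jN_{ij}(t)$ are differences of monotone functions of $t$ that are
bounded uniformly in $n$. Such classes have $L^2$ bracketing numbers
$O(\epsilon^{-2})$. By the bracketing maximal inequality (van der Vaart and
Wellner, 1996, Theorem~2.14.2), their averages are within $O_p(K^{-1/2})$ of
their means, uniformly in $t$.

Consider the Cox score, the Breslow integral $e^{-\beta_0^*}\int f\,d\tilde\Lambda$,
and $G$ evaluated at the Breslow baseline, as functions of the regression
parameter. Each is an average plus a term
$\int\Phi(t,\hat{\mathbf R}(t))\,d\hat N(t)$, where $\hat{\mathbf R}$ is a vector
of risk-set averages and $\Phi$ has bounded derivatives in its second argument
near $\mathbf R=\E\hat{\mathbf R}$. At $\beta^*$, expand in
$\hat{\mathbf R}-\mathbf R$. The quadratic remainder is $O_p(K^{-1})$. The cross
term
\[
\int\dot\Phi(t,\mathbf R)(\hat{\mathbf R}-\mathbf R)\,d(\hat N-\E\hat N)
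\]
is a degenerate $V$-statistic of order two with a bounded kernel, so its second
moment is $O(K^{-2})$. The centered linear terms are, respectively,
$\PP s_i(x)$, $\PP\int f(nR_1)^{-1}\sum_jdM_{ij}$ and $\PP s_i(a)$.

The derivatives in the slopes are within $O_p(K^{-1/2})$ of $-D(x)$,
$-\int fe_x^TdF^*$ and $-D(a)$. Indeed, differentiating $a_{ij}(\beta)$ only
adds a statistic of the same type with mean-zero linear term. Second
derivatives are bounded near $\beta^*$. The log partial likelihood is concave,
so the slope error is $O_p(K^{-1/2})$, and a Taylor expansion shows that it
equals $\PP\zeta_i+O_p(K^{-1})$. Substituting this and normalizing
$\tilde\Lambda$ gives the three expansions.

The uniform bounds follow from the uniform convergence above by integration by
parts, since all the integrands and integrators have bounded variation.
\end{proof}

Given $\bar\beta$, $J_0$ is an average of bounded variables with mean $J$, by
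\eqref{mart}. Hence $J_0-J=o_p(\kappa)$. From now on we fix an arbitrary
sequence of pilot outcomes with $|J_0-J|\le\kappa/2$. Then either the safeguard
is used or $|J^{-1}|\le2/\kappa$. In both cases
$|\varphi_i|+|r_i|\le C/\kappa$. We claim that
\begin{equation}\label{lin}
\begin{gathered}
\check\beta-\beta^*=\PP\varphi_i+\Ot(K^{-1}),\qquad
\mathcal G=\PP r_i+\Ot(K^{-1}),\\
\max_i(|\hat\varphi_i-\varphi_i|+|\hat r_i-r_i|)=\Ot(K^{-1/2}).
\end{gathered}
\end{equation}
If the safeguard is used, this is Lemma~\ref{l1}. Otherwise let
$\Psi(e)=\PP_\nu H_i(\tilde\beta_{\nu'}+\Pi e,\tilde F_{\nu'})$. The summands of
$\Psi(0)$ differ from $H_i$ by $O_p(K^{-1/2})$. Chebyshev's inequality given
fold $\nu'$, followed by a Taylor expansion of their mean, yields
\[
\Psi(0)=\PP_\nu H_i-\dot H(\tilde\beta_{\nu'}-\beta^*)
-\int R_h\,d(\tilde F_{\nu'}-F^*)+O_p(K^{-1}).
\]
Also $\dot\Psi(e)=-J+O_p(K^{-1/2}+|e|)$ uniformly on $|e|\le1$. With probability
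tending to one, $e\mapsto e+J^{-1}\Psi(e)$ is therefore a contraction of the
ball $|e|\le\kappa^2$ into itself. Its fixed point is
$J^{-1}\Psi(0)+\Ot(K^{-1})$. Applying Lemma~\ref{l1} and averaging over the
folds gives the first line of \eqref{lin}. The estimates of $H_i$, $\dot H$
and $R_h(t)$ have uniform error $\Ot(K^{-1/2})$. Together with Lemma~\ref{l1}
and integration by parts, this gives the second line.

The next lemma allows different rates in different directions.

\begin{lemma}\label{l2}
Let $\Delta$ be nonrandom matrices of fixed dimensions such that
$\Delta\Sigma\Delta^T$ is bounded and
\begin{enumerate}[(i)]
\item $\Delta(\check\beta-\beta^*)=\PP\Delta\varphi_i+o_p(K^{-1/2})$;
\item $\PP|\Delta(\hat\varphi_i-\varphi_i)|^2=o_p(1)$;
\item $\E|\Delta\varphi_i|^4\le C\kappa^{-4}$.
\end{enumerate}
Then $\sqrt K\Delta(\hat\beta-\beta^*)\approx\mathcal N(0,\Delta\Sigma\Delta^T)$
and $\Delta(\hat\Sigma-\Sigma)\Delta^T=o_p(1)$.
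\end{lemma}

\begin{proof}
Let $\Omega=\E r_i^{\otimes2}+\kappa I$ and
$\hat\Omega=\PP\hat r_i^{\otimes2}+\kappa I$. By \eqref{lin} and (iii), both
$\hat\Omega^{-1}-\Omega^{-1}$ and
$\PP\Delta\varphi_i\hat r_i^T-\E\Delta\varphi_ir_i^T$ are $\Ot(K^{-1/2})$.
Therefore
\[
\Delta\hat B=\Delta B+\Xi\hat\Omega^{-1/2}+\Ot(K^{-1/2}),\qquad
\Xi=\PP\{\Delta(\hat\varphi_i-\varphi_i)\hat r_i^T\}\hat\Omega^{-1/2}.
\]
Since $\PP|\hat\Omega^{-1/2}\hat r_i|^2\le\dim r_i$, the Cauchy--Schwarz
inequality and (ii) give $\Xi=o_p(1)$. Since $\E r_i^T\Omega^{-1}r_i\le\dim r_i$,
\eqref{lin} gives $\mathcal G^T\hat\Omega^{-1}\mathcal G=O_p(K^{-1})$. It
follows that
\begin{gather*}
\Delta(\hat\beta-\beta^*)=\PP\Delta(\varphi_i-Br_i)+o_p(K^{-1/2}),\\
\PP|\Delta(\hat\varphi_i-\hat B\hat r_i)-\Delta(\varphi_i-Br_i)|^2=o_p(1).
\end{gather*}
The variables $\Delta(\varphi_i-Br_i)$ are i.i.d.\ and centered. They have
bounded covariance, and their fourth moments are bounded by a power of
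$\log K$. The main sample has $K\{1+o(1)\}$ clusters. Lyapunov's theorem, along
subsequences on which the covariance converges, gives the first claim.
Chebyshev's inequality gives the second.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem 1}]
For any matrix $B'$,
\[
\E(\varphi_i-B'r_i)^{\otimes2}+\kappa B'B'^T
=\Sigma+\kappa BB^T+(B'-B)\Omega(B'-B)^T .
\]
Taking $B'=0$, and then $B'=(I,B'')$ for an arbitrary $B''$, we obtain
\begin{equation}\label{ridge}
\Sigma\preceq\E\varphi_i^{\otimes2},\qquad
\Sigma\preceq\E(\tilde\varphi_i-B''g_i)^{\otimes2}+\kappa(I+B''B''^T).
\end{equation}
With $B''=0$, this shows that $\Sigma$ is bounded. Lemma~\ref{l2} with
$\Delta=I$ now proves (a) and (b).

For (c), compute all quantities from the full sample. We have
$\lambda_{\tilde\beta}=0$ and $\hat F_{\tilde\beta}=\tilde F$. With probability
tending to one, $\hat R$ and the derivative of
$\int(\hat R-\lambda)^{-1}d\hat N$ in $\lambda$ are bounded away from zero near
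$(\tilde\beta,0)$. By the implicit function theorem,
$\beta\mapsto G(\beta,\hat F_\beta)$ has bounded second derivatives on a ball of
fixed radius about $\tilde\beta$. Its first derivative at $\tilde\beta$ is a
smooth function of statistics of the type treated in Lemma~\ref{l1}. It
therefore equals $\dot G+o_p(1)$ for a bounded nonrandom $\dot G$. Put
$B_E=(\mathbf E\dot G)^{-1}\mathbf E$, which is bounded by the definition of
$\mathcal E$. Expanding the estimating equation about $\tilde\beta$ gives
\[
\hat\beta_E-\beta^*
=\tilde\beta-\beta^*-B_EG(\tilde\beta,\tilde F)+o_p(K^{-1/2})
=\PP(\tilde\varphi_i-B_Eg_i)+o_p(K^{-1/2}).
\]
This proves the normal approximation. The comparison is \eqref{ridge} with
$B''=B_E$.
\end{proof}

\section*{Appendix B. Proof of Theorem 2}

We drop the subscript $i$ when working within a cluster. An \emph{index
variable} is a function of $(v_j(\theta^*),\omega)$, which may depend on $j$.
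By D1, $T_j$, $\delta_j$, $M_j$ and $Y_j(t)$ are index variables. So is
$\beta^TX_j$ whenever $L\beta=0$. Also, \eqref{mart} remains true when we
condition on $\xi$ as well.

\begin{lemma}\label{l3}
Let $\beta$ be nonrandom with $\beta_V\ne0$, put $\theta=\beta_Z/\beta_V$, and
suppose that $\varrho=|\theta-\theta^*|\le c$. Let $h_j=h_j(\beta)$ and
$\varepsilon_j=Z_j-\bar z_\xi(v_j(\theta);\theta)$. For scalar functions $f_j$
of $(X_j,\omega)$ with $|f_j|\le1$,
\begin{equation}\label{dec}
\sum_jh_jf_j=(1-b^{-1})\sum_j\varepsilon_jf_j-Q+O(b),
\end{equation}
where $\E Q=0$, $\E|Q|^2\le C\E\sum_jf_j^2$ and $\E|Q|^4\le Cn^2$. If the $f_j$
are index variables, then $|\E(\varepsilon_jf_j\mid\omega)|\le C\varrho$ and
\begin{equation}\label{key}
\Big|\E\,n^{-1}\sum_jh_jf_j\Big|\le C(b/n+\varrho),\qquad
\Big\|n^{-1}\sum_jh_jf_j\Big\|_{L^4}\le C(n^{-1/2}+\varrho).
\end{equation}
Finally,
\begin{equation}\label{jac}
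\E\,n^{-1}\sum_jh_jZ_j^T\delta_j=\I+O(b^{-1}+b/n+\varrho).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal F$ be generated by $\omega$ and all the $v_j(\theta)$. The blocks
are $\mathcal F$-measurable. Given $\mathcal F$, the pairs $(\varepsilon_j,f_j)$
are independent and the $\varepsilon_j$ are centered.

On a block with mean $\bar f$, we have $\sum h_jf_j=\sum Z_j(f_j-\bar f)$.
Replacing $Z_j$ by $\varepsilon_j$ changes this by at most $2b$ times the
oscillation of $\bar z_\xi(\cdot;\theta)$ on the block. The blocks span
intervals with disjoint interiors, so by D2 the total change is $O(b)$. The
leftover members also contribute $O(b)$. This proves \eqref{dec} with
\[
Q=b^{-1}\sum_{\text{blocks}}\ \sum_{j\ne l\text{ in the block}}\varepsilon_jf_l .
\]
Given $\mathcal F$, the block sums are independent and centered. Within a
block, $\E(\varepsilon_j^T\varepsilon_{j'}f_lf_{l'}\mid\mathcal F)$ vanishes
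unless $j=j'$ or $(j,l)=(l',j')$. The terms of each kind add up to at most
$Cb^2\sum_l\E(f_l^2\mid\mathcal F)$. This gives the second moment bound.
Changing one pair $(\varepsilon_j,f_j)$ changes $Q$ by at most $C$, so the
bounded differences inequality gives the fourth moment bound.

For index variables, $\E(\varepsilon_j^*f_j\mid\omega)=0$. By D2,
$\E(|\varepsilon_j-\varepsilon_j^*|\mid\omega)\le C\varrho$, and hence
$|\E(\varepsilon_jf_j\mid\omega)|\le C\varrho$. Given $\omega$, the terms
$\varepsilon_jf_j$ are independent and bounded. Since $b\le C\sqrt n$,
\eqref{key} follows from \eqref{dec}.

For \eqref{jac}, take expectations in \eqref{dec} with $f_j$ proportional to a
coordinate of $Z_j\delta_j$, and replace $\varepsilon_j$ by $\varepsilon_j^*$.
Then use $\E(\varepsilon_j^*Z_j^T\delta_j\mid\omega)
=\E(\varepsilon_j^{*\otimes2}\delta_j\mid\omega)$, which holds because
$(Z_j-\varepsilon_j^*)\delta_j$ is an index variable.
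\end{proof}

\begin{proof}[\textbf{Proof of Theorem 2}]
\emph{Part 1: accuracy of the sorting.}
With probability tending to one,
$|\beta^{(0)}-\beta^*|+\|F^{(0)}-F^*\|_\infty\le\kappa^2$. Condition on a first
pilot group with this property. For large $K$, the projection ball contains
$\theta^*\beta_V^{(0)}$. For an iterate $\beta$, put $e=L\beta$, so that
$|e|\le2\kappa$ and $\varrho\le C|e|$. Then
\[
\delta_j-e^{\beta^TX_j}F^{(0)}(T_j)
=M_j+f_j-\mu_jF^*(T_j)Z_j^Te+O(\kappa|e|),
\]
where $f_j=\mu_jF^*(T_j)-e^{(\beta-\Pi e)^TX_j}F^{(0)}(T_j)$ is an index
variable bounded by $C\kappa^2$. By \eqref{mart}, \eqref{key} and \eqref{jac},
the update direction $H$ computed from a fresh cluster satisfies
\[
\E H=-\I e+o(1)|e|+O(b/n),\qquad \E|H|^2\le C(n^{-1}+|e|^2),
\]
uniformly in the iterate. The projection does not increase $|e|$. Using
$\I\succeq cI$, we find that $e_k=L\beta^{(k)}$ obeys
\[
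\E|e_k|^2\le(1-c\kappa)\E|e_{k-1}|^2+C\kappa(b^2/n^2+\kappa/n).
\]
After $\lfloor\kappa K\rfloor$ steps, the mean square is at most
$C\exp(-c\kappa^2K)+C(b^2/n^2+\kappa/n)$, which is $o(1/n)$ by D3.

We may therefore fix pilot outcomes for which
$\bar\theta=\bar\beta_Z/\bar\beta_V$ satisfies
$\varrho=|\bar\theta-\theta^*|=o(n^{-1/2})$. By \eqref{jac}, $J=\I+o(1)$, so the
safeguard is not used. For index variables bounded by $\epsilon$, \eqref{key}
gives
\begin{equation}\label{small}
\Big\|n^{-1}\sum_jh_{ij}f_{ij}\Big\|_{L^4}\le C\epsilon n^{-1/2},\qquad
\Big\|\PP_\nu n^{-1}\sum_jh_{ij}f_{ij}\Big\|_{L^2}\le\epsilon\,o(n^{-1/2}),
\end{equation}
uniformly in the $f_{ij}$.

\emph{Part 2: expansion of $L\check\beta$.}
Put $\beta_\nu^\dagger=(I-\Pi L)\tilde\beta_{\nu'}$. Then
$L\beta_\nu^\dagger=0$, $\beta_\nu^\dagger-\beta^*=O_p(K^{-1/2})$ and
$\check\beta_\nu=\beta_\nu^\dagger+\Pi L\check\beta_\nu$. Given fold $\nu'$, the
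difference $H_i(\beta_\nu^\dagger,\tilde F_{\nu'})-H_i$ has the form in
\eqref{small} with $\epsilon=O_p(K^{-1/2})$. Consequently
\[
\PP_\nu H_i(\beta_\nu^\dagger,\tilde F_{\nu'})=\PP_\nu H_i+o_p(N^{-1/2}),
\qquad \PP_\nu H_i=O_p(N^{-1/2}).
\]
Between $\beta_\nu^\dagger$ and $\check\beta_\nu$, the Jacobian in $\beta_Z$ is
$-J+o_p(1)$. Hence
\begin{equation}\label{fast}
L\check\beta_\nu=J^{-1}\PP_\nu H_i+o_p(N^{-1/2}).
\end{equation}
Since $L\Pi=I$, formula \eqref{if2} gives
\begin{equation}\label{Lphi}
L\varphi_i=J^{-1}\Big\{H_i-(\dot H-JL)\tilde\varphi_i-\int R_h\,d\psi_i\Big\}.
\end{equation}
The entries of $X_{ij}^T-Z_{ij}^TL=(1,v_{ij}(\theta^*),0,U_i^T)$ are index
variables. By \eqref{key}, both $\dot H-JL$ and $\sup_t|R_h(t)|$ are
$o(n^{-1/2})$. Thus $\sqrt n(L\varphi_i-J^{-1}H_i)$ is centered and uniformly
$o(1)$. With \eqref{small} and \eqref{fast}, this verifies (i) and (iii) of
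Lemma~\ref{l2} for $\sqrt nL$.

\emph{Part 3: the estimated influence function.}
Identity \eqref{Lphi} also holds for the plug-in quantities. Let $i$ be in fold
$\nu$. In the estimates of $H_i$, $\dot H-JL$ and $R_h$, replace each
$\check\beta$ by the corresponding $\beta^\dagger$. By \eqref{fast}, this changes
them uniformly by $O_p(N^{-1/2})=o_p(n^{-1/2})$.

After this replacement, condition on fold $\nu'$. The first bound in
\eqref{small} shows that the fold average of $n|\hat H_i-H_i|^2$ is $o_p(1)$.
Next condition on fold $\nu$, which fixes $\beta_{\nu'}^\dagger$, $\tilde F_\nu$
and $\hat\psi_i$. By the second bound in \eqref{small}, the estimates of
$\dot H-JL$ and $R_h(t)$ have conditional second moments $o_p(1/n)$, uniformly
in $t$. Moreover,
\[
\Big|\int\hat R_h\,d\hat\psi_i\Big|^2
\le\mathrm{TV}(\hat\psi_i)\int|\hat R_h|^2\,d|\hat\psi_i| .
\]
By Fubini's theorem and Lemma~\ref{l1}, the fold average of the left side is
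$o_p(1/n)$. Since $\hat J-J=o_p(1)$ and $n\PP|H_i|^2=O_p(1)$, condition (ii) of
Lemma~\ref{l2} holds for $\sqrt nL$.

\emph{Part 4: the variance bound.}
Let $\eta_j=\beta^{*T}X_j$ and
$\eta_j^\flat=\beta_0^*+\beta_V^*v_j(\bar\theta)+\beta_U^{*T}U$. Let $M_j^\flat$
be the residual obtained by using $\eta_j^\flat$ in place of $\eta_j$, both in
$t_j$ and in $\mu_j$. By D1, $\delta_j$ and $F^*(T_j)$ are monotone in the linear
predictor $\eta$. Their means given $\xi$ are $p(\eta)$ and $e^{-\eta}p(\eta)$,
where $p(\eta)=1-\E[\exp\{-e^\eta F^*(C_j)\}\mid\xi]$. These functions are
Lipschitz on bounded sets. Therefore
\begin{equation}\label{cont}
\E\sum_j|M_j-M_j^\flat|\le Cn\varrho .
\end{equation}
Since $M_j^\flat$ is a function of $(v_j(\bar\theta),\omega)$,
\[
\E\{\varepsilon_j(M_j-M_j^\flat)\mid\omega\}
=\E(\varepsilon_jM_j\mid\omega)=O(\varrho).
\]
Now \eqref{dec} and \eqref{cont} give
\[
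\E\Big|\sum_jh_j(M_j-M_j^\flat)\Big|^2\le C(n^2\varrho^2+n\varrho+b^2)=o(n).
\]
As in Lemma~\ref{l3}, $\sum_jh_jM_j^\flat$ differs by $O(b)$ from the sum of
$\varepsilon_j(M_j^\flat-\bar M^\flat)$ over the full blocks, where
$\bar M^\flat$ is the block mean. The $M_j^\flat$ are $\mathcal F$-measurable, so
the conditional second moment matrix of this sum is
\[
\sum_{\text{blocks}}\sum_j\Gamma_\xi(v_j(\bar\theta);\bar\theta)
(M_j^\flat-\bar M^\flat)^2
\preceq\sum_j\Gamma_\xi(v_j(\bar\theta);\bar\theta)(M_j^\flat)^2+CbI .
\]
For the inequality, freeze $\Gamma_\xi$ on each block, at a total cost $O(b)$ by
D2, and note that centering reduces a sum of squares. By D2, \eqref{cont} and
\eqref{mart}, the right side has expectation
\[
\E\sum_j\varepsilon_j^{\otimes2}(M_j^\flat)^2+O(b)
=\E\sum_j\varepsilon_j^{*\otimes2}M_j^2+o(n)=n\I+o(n).
\]
Hence $n\E H_i^{\otimes2}\preceq\I+o(1)I$. By \eqref{ridge} and Part~2,
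\[
nL\Sigma L^T\preceq n\E(L\varphi_i)^{\otimes2}\preceq\I^{-1}+o(1)I,
\]
which proves (b).

\emph{Part 5: conclusion.}
Apply Lemma~\ref{l2} with $\Delta$ formed by stacking $I$ and $\sqrt nL$. Since
$\hat\theta-\theta^*=L\hat\beta/\hat\beta_V$, we obtain (a). Part (c) follows
because $\sqrt n(\hat L-L)=O_p(K^{-1/2})$.
\end{proof}

\section*{Appendix C. Proof of Theorem 3}

\begin{proof}[\textbf{Proof of Theorem 3}]
Fix $\lambda\in\mathbb R^{d-1}$. By \eqref{if1} and Theorem~\ref{t1}(c), the
influence function of $\lambda^T$ times the slopes of $\hat\beta_E$ is $s_i(w)$,
where $w_{ij}$ is a linear combination of the entries of $x_{ij}$ and $a_{ij}$.
We have $D(w)=\lambda^T$, because $D$ vanishes on $a-D(a)D(x)^{-1}x$.

Put $\bar w(y)=n^{-1}\sum_j\E(w_{ij}\mid X_{ij}=y)$. The covariates are i.i.d.,
so the formula for $a_{ij}$ shows that $\bar w$ lies in the fixed
finite-dimensional space
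\[
\mathcal W=\operatorname{span}\{1,V,Z,\mu^{-1/2}\}.
\]
Also $e_w=e_{\bar w}$ and $D(w)=D(\bar w)$. Represent the copula by standard
normal variables $\sqrt\rho\,W_i+\sqrt{1-\rho}\,W_{ij}$, and let $A_{ij}$ be
their monotone transforms to unit exponentials. Conditioning on $W_i$ gives
\[
\E s_i(w)^2\ge\mathcal Q(\bar w):=
\E\Big[\E\Big\{\int(\bar w(X_{i1})-e_{\bar w})\,dM_{i1}\,\Big|\,W_i\Big\}^2\Big].
\]
Neither $\mathcal Q$ nor the restriction of $D$ to $\mathcal W$ depends on $n$.
We show that $\mathcal Q(\bar w)=0$ forces $\bar w$ to be constant.

We have $e_{\bar w}(t)=\bar e(F^*(t))$, where
$\bar e(y)=\E(\bar w\mu e^{-\mu y})/\E(\mu e^{-\mu y})$ is real analytic on
$\mathbb R$. Change time to $u=\mu F^*(t)$ and average over the covariates and
the censoring time. The martingale integral becomes
\[
f(A)=\int_0^\infty k(u)\,d\{1(A\le u)-A\wedge u\},\qquad
k(u)=\E[\{\bar w-\bar e(u/\mu)\}1\{u\le\mu F^*(C_{i1})\}],
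\]
with $A=A_{i1}$. Thus $\mathcal Q(\bar w)=\E[\E\{f(A)\mid W_i\}^2]$.
Conditioning on $W_i$ multiplies the $l$th Hermite coefficient by $\rho^{l/2}$,
so it is injective. If $\mathcal Q(\bar w)=0$, then
$0=\E f(A)^2=\int k(u)^2e^{-u}du$.

For small $u$, $k(u)=\E\bar w-\E\bar e(u/\mu)$. Differentiating at zero gives
$\bar e^{(l)}(0)\E\mu^{-l}=0$ for all $l\ge1$, so $\bar e$ is constant. By
uniqueness of Laplace transforms, $\E(\bar w\mid\mu)$ is constant. The assumed
linear independence now shows that $\bar w$ is constant, and so $D(\bar w)=0$.

Since $\mathcal W$ has finite dimension, there is $c_0>0$ with
$\mathcal Q(\bar w)\ge c_0|D(\bar w)|^2$ on $\mathcal W$. The slope block of
$\Sigma_E$ is therefore at least $c_0I$. The first column of $L$ is zero and
$LL^T\succeq I$, which completes the proof.
\end{proof}

\section*{Appendix D. Proof of Theorem 4}

Write $S_0(t\mid\eta)=\exp\{-e^\eta F^*(t)\}$. In both constructions below,
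the censoring times are i.i.d.\ given $\xi_i$, independently of everything else.
The failure times are independent given $\xi_i$, $X_i$ and a further cluster
variable $W_i$, which is independent of $(\xi_i,X_i)$. Their conditional
survival functions decrease in the linear predictor and average over $W_i$ to
$S_0$. Generating them by quantile transforms of independent uniform variables
shows that D1 holds.

\begin{proof}[\textbf{Proof of Theorem 4(a)}]
Along any sequence of laws in $\mathcal P_K$, the conditions of
Theorem~\ref{t2} hold and $\I\to\I^\circ$. That theorem and Anderson's
inequality show that the limit superior of the maximal risk of $\hat\theta$ is
at most $\E\ell(\mathcal Z)$. It remains to prove the lower bound.

Choose a bounded function $k(\eta,\xi)\in\mathbb R^q$ with compact support in
$\eta$ and three bounded $\eta$-derivatives. Such functions can approximate
$\E(Z\mid\beta^{\circ T}X,\xi)$ arbitrarily well in $L^2$. Let $W_i$ have a
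symmetric density $\pi$ supported in $|w|\le\epsilon$, with $\sqrt\pi$ smooth.
Given $W_i=w$, use the survival function
\[
S_w(t\mid\eta,\xi)=e^{-y}\{1-y\,w^Tk(\eta,\xi)\},\qquad y=e^\eta F^*(t).
\]
Its derivatives in $y$ and $\eta$ are
\[
-e^{-y}\{1+(1-y)w^Tk\}\quad\text{and}\quad
-ye^{-y}\{1+(1-y)w^Tk+w^T\partial_\eta k\}.
\]
For small $\epsilon$ and $|w|\le2\epsilon$, it is therefore a survival function
and decreases in $\eta$. It averages to $S_0$ because $\E W_i=0$. The likelihood
of $(T,\delta)$ is the PTC likelihood multiplied by $1+w^Tk(\eta,\xi)M(\eta)$,
where $M(\eta)=\delta-e^\eta F^*(T)$.

Take $\beta^*=\beta^\circ+\Pi u/\sqrt N$. For fixed $u$, this law is eventually
in $\mathcal P_K$, and $\sqrt N(\theta^*-\theta^\circ)=u/\beta_V^\circ$. Enlarge
the data by revealing $\xi_i$ and $W_i'=W_i+u/\sqrt N$. This cannot increase the
minimax risk. The squared Hellinger distance between the law of
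$(W_1',\dots,W_K')$ and $\pi^{\otimes K}$ is $O(K|u|^2/N)=O(|u|^2/n)$, which
tends to zero. We may thus give $W_i'$ the density $\pi$ for every $u$, while
keeping the conditional law of the outcomes with $w=W_i'-u/\sqrt N$. Bounded
risks change by $o(1)$.

Given all the $\xi_i$, $W_i'$ and $X_i$, the $N$ outcomes are now independent.
Their log likelihoods have three bounded derivatives in $u/\sqrt N$. The score
at zero is
\[
ZM+\frac{-kM+Z\,W'^T\partial_\eta(kM)}{1+W'^TkM}=(Z-k)M+O(\epsilon).
\]
By the law of large numbers over clusters, the average conditional information
converges in probability to a matrix
$\I_{k,\epsilon}=\E\{\delta(Z-k)^{\otimes2}\}+O(\epsilon)$, where the expectation
is under the marginal model at $\beta^\circ$. A Taylor expansion and the
conditional central limit theorem show that the experiment is locally
asymptotically normal with information $\I_{k,\epsilon}$.

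In a locally asymptotically normal experiment, the H\'ajek--Le Cam theorem
bounds the local asymptotic minimax risk below by the risk of the limiting
normal error, for losses such as $\ell$ (van der Vaart and Wellner, 1996,
Theorem~3.11.5). Here that error has law
$\mathcal N(0,(\beta_V^{\circ2}\I_{k,\epsilon})^{-1})$. Let $\epsilon\to0$, and
then let $k$ approach $\E(Z\mid\beta^{\circ T}X,\xi)$. Then
$\I_{k,\epsilon}\to\I^\circ$, and the bound follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem 4(b)}]
Choose a unit vector $\alpha$ with $L^\circ\alpha=0$ and $\lambda^T\alpha\ne0$.
Put $\beta'=\beta^\circ+\alpha/\sqrt K$ and $\eta=\beta^{\circ T}X$. Given $\xi$,
$\alpha^TX$ is an affine function of $\eta$. Extend it from the range of $\eta$
to a smooth function $p(\eta,\xi)$ with compact support in $\eta$ and uniformly
bounded derivative. Then $\eta\mapsto\eta'=\eta+p(\eta,\xi)/\sqrt K$ is an
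increasing bijection for large $K$, and $\eta'=\beta'^TX$. For a constant $C_0$,
set $\epsilon=C_0/\sqrt K$ and
\[
S_\pm(t)=S_0(t\mid\eta)\pm\frac{S_0(t\mid\eta')-S_0(t\mid\eta)}{2\epsilon}.
\]
The density, the cure mass and the $\eta$-derivative of $S_0(t\mid\eta')$ equal
those of $S_0(t\mid\eta)$ times $1+O(K^{-1/2})$, uniformly. For $C_0$ large
enough, $S_+$ and $S_-$ are therefore survival functions that decrease in $\eta$.

Let $W_i\in\{+,-\}$ select between them. If $P(W_i=+)=1/2$, the marginal model
has parameter $\beta^\circ$. If $P(W_i=+)=1/2+\epsilon$, it has parameter
$\beta'$. Both laws belong to $\mathcal P_K$, and they give the same law to the
data given $W_1,\dots,W_K$. Their Kullback--Leibler divergence is thus at most
$K\log(1+4\epsilon^2)\le4C_0^2$, whatever $n$ is. The sum of the two error
probabilities of any test between them is at least $\frac12\exp(-4C_0^2)$. The
two values of $\lambda^T\beta$ differ by $|\lambda^T\alpha|/\sqrt K$, which
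proves the bound.

Without D1, take any unit vector $\alpha$ with $\lambda^T\alpha\ne0$ and define
$\eta'=\beta'^TX$ directly. Monotonicity is no longer needed, and the same
argument applies.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Antoine, B. and Renault, E. (2012). Efficient minimum distance estimation with
multiple rates of convergence. \emph{J. Econometrics} 170, 350--367.

Cai, J. and Prentice, R. L. (1995). Estimating equations for hazard ratio
parameters based on correlated failure time data. \emph{Biometrika} 82,
151--164.

Chen, J., Li, D., Liang, H. and Wang, S. (2015). Semiparametric GEE analysis in
partially linear single-index models for longitudinal data. \emph{Ann.
Statist.} 43, 1682--1715.

Gray, R. J. and Li, Y. (2002). Optimal weight functions for marginal
proportional hazards analysis of clustered failure time data. \emph{Lifetime
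Data Anal.} 8, 5--19.

Hansen, L. P. (1982). Large sample properties of generalized method of moments
estimators. \emph{Econometrica} 50, 1029--1054.

Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS
estimation of single-index models. \emph{J. Econometrics} 58, 71--120.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using
generalized linear models. \emph{Biometrika} 73, 13--22.

Lyu, Z. and Welsh, A. H. (2022). Increasing cluster size asymptotics for nested
error regression models. \emph{J. Statist. Plann. Inference}; arXiv:2101.08951.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis
testing. In \emph{Handbook of Econometrics}, vol.~4, 2111--2245.

Pepe, M. S. and Anderson, G. L. (1994). A cautionary note on inference for
marginal regression models with longitudinal data and general correlated
response data. \emph{Comm. Statist. Simulation Comput.} 23, 939--951.

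Portier, F., El Ghouch, A. and Van Keilegom, I. (2017). Efficiency and
bootstrap in the promotion time cure model. \emph{Bernoulli} 23, 3437--3468.

Qu, A., Lindsay, B. G. and Li, B. (2000). Improving generalised estimating
equations using quadratic inference functions. \emph{Biometrika} 87, 823--836.

Robbins, H. and Monro, S. (1951). A stochastic approximation method.
\emph{Ann. Math. Statist.} 22, 400--407.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric
models. \emph{Ann. Statist.} 14, 1139--1151.

Spiekerman, C. F. and Lin, D. Y. (1998). Marginal regression models for
multivariate failure time data. \emph{J. Amer. Statist. Assoc.} 93, 1164--1175.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and
Empirical Processes}. Springer.

Xiao, F., Peng, Y., Bandyopadhyay, D. and Niu, Y. (2025). Semiparametric
marginal promotion time cure model for clustered survival data.
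arXiv:2505.09247.

Xie, M. and Yang, Y. (2003). Asymptotics for generalized estimating equations
with large cluster sizes. \emph{Ann. Statist.} 31, 310--347.

Xue, L., Wang, L. and Qu, A. (2010). Incorporating correlation for multivariate
failure time data when cluster size is large. \emph{Biometrics} 66, 393--404.

Yatchew, A. (1997). An elementary estimator of the partial linear model.
\emph{Econom. Lett.} 57, 135--143.

Zeng, D., Yin, G. and Ibrahim, J. G. (2006). Semiparametric transformation
models for survival data with a cure fraction. \emph{J. Amer. Statist. Assoc.}
101, 670--684.

\endgroup
\end{document}
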